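# A Short Proof of Nonlearnability for Permutation-Closed Visual Concepts

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Shvaytser's nonlearnability lemma concerns classes of visual concepts that are closed under permutations of the pixels. Such a class cannot be learned from positive examples if one of its concepts rejects a nonzero but superpolynomially small fraction of the pictures with a given number of black pixels. We prove this from the definition of learning, by one union bound and one average. The same argument shows that forbidden templates, and approximate matching at a fixed percentage, are nonlearnable for n × n templates with d black pixels exactly when min(d, n² − d) is unbounded (the learner being told d and the matching threshold). Closure under permutations is used in the original proof but is not explicit in the original statement. An example shows that it cannot be omitted.**

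*Index Terms*—**Learnability, positive examples, sample complexity, template matching, visual concepts.**

## I. Introduction

A machine that is shown only positive examples has to be cautious. Suppose that its target consists of all pictures but one. Any picture that it has not seen may be the exception, so it can safely accept little beyond its training set. The same difficulty arises when there are many exceptions, provided that they are too rare for their absence from the training set to be noticed.

The main result of Shvaytser's paper [12], the *nonlearnability lemma for visual concepts*, turns this difficulty into a counting test. It is obtained there by citing a criterion for boolean formulas from a separate paper [11]. In this paper we prove both statements directly.

The idea is to examine one test picture v at a time. Some concept rejects v and very few other pictures. A small training set is therefore likely to consist of positive examples of that concept too, and then the learner must usually reject v. Since this is true of every v, the learner usually rejects positive examples of the actual target.

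Learning from positive examples has a developed theory, due to Natarajan [10], Geréb-Graus [4], Shvaytser [11], Kivinen [8], and Hanneke [5]. Recent accounts are [1] and [6]. The number of examples needed is governed by the VC dimension of the intersections of concepts, or by the size of the largest *star*, a set of pictures each of which can be rejected while all the others are accepted. A proof of the lower bound by reduction to ordinary learning appears in [9, Appendix E].

To deduce Shvaytser's lemma from this theory takes two steps. The negative examples of different concepts overlap, so one must first extract a large star, for instance by Turán's theorem. One must then prove or cite the lower bound for stars. Our proof omits the first step, and is no longer than a direct proof of the second. It uses no intersections of concepts, no dimension, and no counting of permutations.

The ingredients are old. That a learner cannot risk accepting a picture which a consistent concept rejects goes back to [13], [10], and [7]. Kearns, Li, Pitt, and Valiant [7] used vectors with a fixed number of ones to prove a bound of this kind for monomials. Averaging over a fresh test example is standard (see [3]), and the class of all pictures but one is a familiar obstruction (see [6]). Our observation is that, after conditioning, the argument for that class works however the negative examples overlap. We rely on [12] and [6] for the contents of [11], and have not compared our proof with its text.

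Section II gives the definitions. Section III recalls a standard learning algorithm, which is needed only to show that our conditions cannot be dropped. Section IV contains the proof, the two applications to templates, and a discussion of the closure assumption.

## II. Preliminary Definitions

A binary *picture* of size n × n is identified with the set of its black pixels. A *concept* is a set of pictures. It *accepts* its members (the positive examples) and *rejects* all other pictures (the negative examples). For each n, let Cₙ be a class of concepts.

For a permutation π of the pixels, let πc = {πv : v ∈ c}. We write **PERM**(c) for the set of all the concepts πc.

*Definition:* Cₙ is *learnable from positive-only examples* if there is an algorithm, possibly randomized, with the following properties for all n, all 0 < ε, δ < 1, every target c ∈ Cₙ, and every distribution D on c.

a) It receives n, ε, δ, and independent examples from D, and outputs a set of pictures g.

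b) With probability at least 1 − δ, both g ⊆ c and D(g) > 1 − ε.

c) The number of examples, the running time, and the time to test membership in g are polynomial in n, 1/ε, and 1/δ.

A learner in the sense of [12, Definitions 3 and 4] has these properties, whatever representations it uses.

For the lower bounds we fix ε = δ = 1/6, and let N = N(n) be the number of examples. (An algorithm that needs fewer may ignore the rest.) We use only two consequences of b), valid for every target c ∈ Cₙ and every distribution D on c:

$$\Pr[v\in g]\ \ge\ (5/6)^2\ >\ 2/3\qquad\text{for a fresh picture } v \text{ drawn from } D, \tag{1}$$

$$\Pr[v\in g]\ \le\ 1/6\qquad\text{for each fixed picture } v\notin c. \tag{2}$$

In particular, the lower bounds hold for learners with unlimited running time.

## III. Learnable Visual Concepts

Suppose that there is a list of s sets of pictures, called *tests*, such that each concept in Cₙ is an intersection of tests. The following is Valiant's algorithm [13], with the analysis of [2].

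*The Elimination Algorithm:* Output the intersection g of all the tests that contain every example.

The tests that define the target c all survive, so g ⊆ c. There are at most 2ˢ intersections of tests. A fixed one with D(g) ≤ 1 − ε contains ℓ independent examples with probability at most $e^{-\varepsilon\ell}$. Since the output contains every example, b) holds once

$$\ell\ \ge\ \frac{s\ln 2+\ln(1/\delta)}{\varepsilon}.$$

Thus Cₙ is learnable whenever the tests can be listed and evaluated in time polynomial in n. The positive results of [12] are the case in which the tests are clauses of bounded size.

## IV. Nonlearnable Visual Concepts

*The Covering Lemma:* Let L be a set of M ≥ 1 pictures. Suppose that each v ∈ L is rejected by a concept cᵥ ∈ Cₙ that rejects at most Q pictures of L. Then every learner for Cₙ satisfies

$$M/Q\ \le\ 2N+1. \tag{3}$$

*Proof:* We may assume Q < M. Take any one of the concepts cᵥ as the target c, and let D be uniform on c ∩ L, which has at least M − Q pictures.

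Fix v ∈ L. By the union bound, the probability that some example lies outside cᵥ is at most NQ/(M − Q). Conditioned on all of them lying inside cᵥ (if this can happen), the examples are independent draws from D(· | cᵥ). This is a legitimate training set for the target cᵥ, so by (2) the learner then accepts v with probability at most 1/6. Hence

$$\Pr[v\in g]\ \le\ \frac16+\frac{NQ}{M-Q}.$$

Now average over v drawn from D. By (1) the left side exceeds 2/3, so M − Q ≤ 2NQ. □

*The Nonlearnability Lemma (Shvaytser):* Let cₙ be concepts with **PERM**(cₙ) ⊆ Cₙ. Let Q(n) be the number of pictures with m(n) black pixels that cₙ rejects. If Q(n) > 0 and, for every α,

$$\lim_{n\to\infty}\ \frac{n^{\alpha}\,Q(n)}{\binom{n^2}{m(n)}}=0, \tag{4}$$

then Cₙ is nonlearnable from positive-only examples.

*Proof:* Let L be the set of pictures with m(n) black pixels, and choose u ∈ L rejected by cₙ. Each v ∈ L equals πu for some permutation π. Since πL = L, the concept cᵥ = πcₙ rejects v, and rejects exactly Q(n) pictures of L. By (3),

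$$2N+1\ \ge\ \binom{n^2}{m(n)}\Big/Q(n),$$

and by (4) no polynomial bounds the right side. □

This completes the proof of the main result. In the notation of [12], cₙ is the concept h(λₙ) described by a template λₙ; Section IV-C explains how the hypotheses correspond. The arrangement of the pixels in a square was not used. With n boolean variables in place of n² pixels, the same lines prove the criterion of [11] as it is stated in [12, Section II-B].

We turn to the two applications in [12]. A *template* is a picture λ. Let 1 ≤ d = d(n) ≤ n², and consider all templates with d black pixels. Put

$$k(n)=\min(d,\ n^2-d).$$

Nonlearnability for templates of this one size implies nonlearnability when all templates are allowed. The only estimate needed for the lower bounds is

$$\binom ab\ \ge\ \binom aj\ \ge\ (a/j)^j\qquad\text{for } 1\le j\le\min(b,\ a-b). \tag{5}$$

### A. Forbidden Templates

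Here the concept described by λ is {v : λ ⊄ v}.

*Claim:* With d known to the learner, this class is learnable from positive-only examples if and only if k(n) is bounded.

*Proof:* Let L be the set of pictures with d black pixels. The concept described by v ∈ L rejects v and no other picture of L. Thus (3) applies with Q = 1, and

$$2N+1\ \ge\ \binom{n^2}{d}.$$

If k(n) is unbounded, then for every j, (5) gives 2N + 1 ≥ (n²/j)ʲ for infinitely many n. So N is not polynomially bounded.

If k(n) ≤ K for all n, there are at most $n^{2K}$ templates. The elimination algorithm learns the class, with the concepts themselves as tests. □

### B. Approximate Template Matching

Fix 0 < z < 1. The concept described by λ is now {v : |v ∩ λ| > zd}. Nonlearnability is shown in [12] for two ranges: d a fixed fraction of n², by asymptotic estimates of binomial coefficients, and d increasing without bound at most logarithmically. The freedom to choose L lets us treat all sizes at once.

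*Claim:* With d and t = ⌊zd⌋ known to the learner, this class is learnable from positive-only examples if and only if k(n) is bounded.

*Proof:* Fix a set T of t pixels. For each template μ ⊇ T with d black pixels, let $v_\mu$ be the picture whose white pixels are exactly μ ∖ T. Let L be the set of these pictures. For any two such templates λ and μ,

$$|v_\mu\cap\lambda|\ =\ t+|\lambda\setminus\mu|.$$

Since t ≤ zd < t + 1, this exceeds zd exactly when μ ≠ λ. The concept described by λ therefore rejects $v_\lambda$ and no other picture of L. By (3) with Q = 1,

$$2N+1\ \ge\ \binom{n^2-t}{d-t}.$$

Apply (5) with a = n² − t ≥ (1 − z)n² and b = d − t ≥ (1 − z)d, so that a − b = n² − d. If k(n) is unbounded, so is min(b, a − b). For every j we then have 2N + 1 ≥ ((1 − z)n²/j)ʲ for infinitely many n, and N is not polynomially bounded.

If k(n) is bounded, the elimination algorithm applies as in Section IV-A. □

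### C. Closure Under Permutations

The lemma in [12] is worded in terms of a rule h that assigns concepts to templates. Its condition a) says that each concept in Cₙ is some h(λ), different concepts having different templates. Its condition b) says that every template describes a concept in Cₙ. The proof there takes b) to guarantee closure under permutations of the pixels, and then applies [11].

This inference is valid when h(πλ) = πh(λ), as it is for both rules above. Our hypothesis **PERM**(cₙ) ⊆ Cₙ is exactly what the appeal to [11] requires, so we cover every case covered by that proof. For an arbitrary rule h, however, a) and b) do not imply closure, and the statement without closure is false.

*Example:* Let n ≥ 2, p = n², and m = ⌊p/2⌋. Number the pixels 1, …, p. Let u₀, …, uₚ be the first p + 1 pictures with m black pixels, in lexicographic order. Let h(λ) reject only u₀ and the pictures uᵢ with i ∈ λ, and let Cₙ consist of all the concepts h(λ).

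Templates and concepts correspond one to one, so a) and b) hold. Every concept rejects between 1 and p + 1 pictures with m black pixels, and $\binom pm\ge 2^p/(p+1)$, so (4) holds for every choice of templates. Yet the elimination algorithm learns Cₙ, using the p + 1 tests "v ≠ uᵢ".

Closure under permutations must therefore be read as part of the statement in [12].

## V. Concluding Remarks

The nonlearnability lemma comes down to two estimates of one probability. A fresh positive example must be accepted with probability above 2/3, but no picture of L can be accepted with probability above 1/6 + NQ/(M − Q).

Permutations serve only to supply, for each picture, a concept that rejects it and few others. Any other way of supplying such concepts will do. In Section IV-B, a set L smaller than the set of all pictures with a given number of black pixels removed the asymptotic calculation and settled every template size.
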